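# A Finite Algorithm of Nearly Linear Expected Cost for Projection onto the Cone of Convex Sequences and Related Band Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm of successive location for minimizing the sum of a strictly convex quadratic function on $\mathbb R^n$ and a separable, convex, piecewise linear function with at most $p$ pieces per variable. The Hessian is assumed to have bandwidth $k$, to have condition number at most $\kappa$, and to be totally nonnegative up to signs. The algorithm returns the exact solution. Its expected number of operations on real numbers is $n$ times a polynomial in $k$, $p$, $\log n$, and $\log\kappa$, whatever the other data. In particular, for equally spaced points and any fixed order, convex regression, its higher-order analogues, and trend filtering are solved exactly in $n(\log n)^{O(1)}$ expected operations.

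**Key Words.** Quadratic programming, projection onto a polyhedron, convex regression, trend filtering, total positivity, finite algorithms.

## 1. Introduction

Michelot (Ref. 1) computes the projection onto the simplex by successive location. The point is projected onto an affine subspace, the constraints that it violates are known to be active at the solution, and the dimension drops. The simplex can in fact be treated in linear time (Refs. 2–3). So can the cone of monotone sequences (Ref. 4) and total variation denoising on a line (Refs. 5–6), two problems which involve only first differences.

Second differences are harder. The projection onto the cone of convex sequences, or convex regression, goes back to Hildreth (Ref. 7), and Michelot's rule fails for it. For example, the projection of $(0,0,-12,-15,-19)$ is $(2,-4,-10,-15,-19)$; the last second difference is $-1$ before the projection and $+1$ after it. Finite methods for this problem (Refs. 8–9) come with no nearly linear bound. The related problem of trend filtering is usually solved approximately (Refs. 10–11).

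Interior-point methods solve band problems in nearly linear time, with a factor $\log(1/\varepsilon)$ for accuracy $\varepsilon$ (Refs. 12–13). This does not give the exact solution, because the slacks and multipliers can have $n$ unrelated orders of magnitude. Methods of Tardos type (Refs. 14–16) overcome this by locating at least one variable after each approximate solution. That may take $n$ solutions of the whole problem. We know of no earlier exact algorithm for differences of order two or more with a subquadratic bound independent of the observations.

In this paper, we obtain an expected bound of $n(\log n)^{O(1)}$ operations for every fixed order and equally spaced points. It follows from a result on band Hessians that are totally nonnegative up to signs (Theorem 4.2), in which the condition number enters through its logarithm. The idea is to make the cost of an iteration proportional to the number of variables that are about to be located. This is possible because a short block of nearly degenerate variables separates the problem into two almost independent parts (Theorem 3.1).

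Location by a proximity bound comes from Refs. 14–15, and the principle of charging a variable during only a few scales comes from Refs. 17–18. Theorem 3.1 is a quantitative relative of the Schoenberg–Whitney theorem on spline interpolation (Ref. 19). Randomly shifted dyadic partitions are a standard device (Ref. 20).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $Q_{IJ}$ for the submatrix of $Q$ with rows $I$ and columns $J$. A matrix has bandwidth $k$ if its $(i,j)$ entry vanishes whenever $|i-j|>k$. The symbol $\operatorname{poly}$ denotes a polynomial with absolute coefficients. Operations on real numbers are exact and have unit cost.

A matrix is *totally nonnegative* if all its minors are nonnegative. Fix $\kappa\ge1$. We call a symmetric matrix $Q$ *admissible* if its eigenvalues lie in $[1,\kappa]$ and $SQS$ is totally nonnegative for some diagonal matrix $S$ with diagonal entries $\pm1$.

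**Lemma 2.1.** Principal submatrices and Schur complements of an admissible matrix are admissible.

**Proof.** The claim is clear for principal submatrices. By Jacobi's formula for minors, the inverse of a nonsingular totally nonnegative matrix becomes totally nonnegative when it is multiplied on both sides by $\operatorname{diag}(1,-1,1,\dots)$. A Schur complement is the inverse of a principal submatrix of the inverse. This gives both the sign condition and the bounds on the eigenvalues. ∎

We consider the problem

$$
(\mathrm P)\qquad \min_{x\in\mathbb R^n}\ \tfrac12\langle Qx,x\rangle+\langle q,x\rangle+\sum_i h_i(x_i).
$$

Here $Q$ is admissible, and each $h_i:\mathbb R\to(-\infty,+\infty]$ is closed, proper, convex, and piecewise linear with at most $p$ pieces. Bounds on the variables are thus allowed.

Let $\pi_i(t)$ be the unique $x$ with $t-x\in\partial h_i(x)$. The function $\pi_i$ is continuous and piecewise linear, with slopes $0$ and $1$. We call its breakpoints *corners*; there are at most $2p$ of them. Put $\pi(z)=(\pi_i(z_i))_i$ and

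$$
\Phi(z)=Q\pi(z)+q+z-\pi(z).
$$

The optimality conditions say that $\Phi$ has a unique zero $z^*$ and that $x^*=\pi(z^*)$ solves (P). We put $s^*=z^*-x^*=-(Qx^*+q)$.

**Lemma 2.2.** For all $z,z'$, we have

$$
(\kappa+2)^{-1}\|z-z'\|\le\|\Phi(z)-\Phi(z')\|\le(\kappa+1)\|z-z'\|.
$$

**Proof.** Put $d=\pi(z)-\pi(z')$ and $t=z-z'-d$. Then $d_it_i\ge0$ for all $i$, and $\Phi(z)-\Phi(z')=Qd+t$. The upper bound follows. Taking the inner product with $d$ gives $\|d\|\le\|Qd+t\|$, whence $\|t\|\le(\kappa+1)\|Qd+t\|$. ∎

We use two published results.

**Theorem 2.1** (Cryer, Ref. 21). Every square totally nonnegative matrix is the product of a lower triangular and an upper triangular matrix, both totally nonnegative.

This has two consequences. First, the determinant of a square totally nonnegative matrix is at most the product of its diagonal entries. Second, a totally nonnegative matrix with full row rank can be written as $EU$, where $E$ and $U$ are totally nonnegative, $E$ is unit lower triangular, and row $i$ of $U$ vanishes in the first $i-1$ columns. To see this, add zero rows to make the matrix square, factor it, and rescale.

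**Theorem 2.2** (Dong, Lee, and Ye, Ref. 12). Consider a linear program $\min\{\langle a,v\rangle\mid Av=\beta,\ l\le v\le u\}$ in $m$ variables, where $A$ has full row rank. Join two rows of $A$ when they have a nonzero entry in a common column, and suppose that a tree decomposition of width $\tau$ of this graph is given. Suppose that $\|v\|\le R$ on the box and that some feasible point has distance at least $r$ from all its bounds. Then, for $0<\varepsilon\le1/2$, a feasible point with value within $\varepsilon\|a\|R$ of the minimum can be found in an expected number

$$
m\operatorname{poly}\big(\tau,\log m,\log(R/(\varepsilon r))\big)
$$

of operations.

**Corollary 2.1.** Consider (P) in dimension $m$, with bandwidth $b$, and suppose that $0\in\partial h_i(0)$ for all $i$. For $0<\varepsilon<1$, a point $z$ with $\|\Phi(z)\|\le\varepsilon\|q\|_1$ can be found in an expected number $m\operatorname{poly}(b,p,\log(2m\kappa/\varepsilon))$ of operations.

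**Proof.** We may assume that $\|q\|_1=1$ and $h_i(0)=0$. Since $\langle x^*,s^*\rangle\ge0$, we have $\|x^*\|\le1$ and $\|s^*\|\le\kappa+1$. Hence the solution is unchanged if we restrict $x$ to $[-2,2]^m$ and replace $h_i$ by its infimal convolution with $(\kappa+1)|\cdot|$. On $[-2,2]$, the new $h_i$ is a maximum of at most $p+2$ affine functions with coefficients $O(\kappa)$. We represent it by an epigraph variable.

Write $Q=C\operatorname{diag}(d)C^T$, with $C$ unit lower triangular of bandwidth $b$ and $1\le d_i\le\kappa$. Put $\Omega=8\kappa m$ and

$$
g_{i0}=\tfrac12+(C^Tx)_i/\Omega\in[\tfrac14,\tfrac34],\qquad \psi(g)=g(1-g).
$$

Then $(C^Tx)_i^2=\Omega^2(\frac14-\psi(g_{i0}))$. We approximate $\psi$ by folding, as in Refs. 22–23. For $1\le j\le J$, introduce variables $g_{ij}\in[0,1]$ with

$$
g_{ij}\le2g_{i,j-1},\qquad g_{ij}\le2-2g_{i,j-1}.
$$

These constraints imply $4\psi(g_{i,j-1})\ge g_{ij}+\psi(g_{ij})$, with equality when $g_{ij}$ is as large as possible. Thus the maximum of $\sum_{j=1}^J4^{-j}g_{ij}$ lies between $\psi(g_{i0})-4^{-J}$ and $\psi(g_{i0})$.

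After adding slack variables, we have a linear program in $O(m(J+p))$ variables, with full row rank and bounds of size $O(\kappa)$. Its row graph consists of a band with pendant chains, and it has an evident tree decomposition of width $O(b+p)$. Take $x=0$, all epigraph variables equal to $1$, and $g_{ij}=1/4$ for $j\ge1$. This shows that we can take $r=1/4$.

Choose $J$ and the logarithm of the inverse accuracy in Theorem 2.2 to be sufficiently large multiples of $\log(2m\kappa/\varepsilon)$. By strong convexity, we obtain $x$ with $\|x-x^*\|\le\varepsilon/(\kappa(\kappa+1))$. The point $z=x-(Qx+q)$ satisfies $\|z-z^*\|\le\kappa\|x-x^*\|$, and Lemma 2.2 completes the proof. ∎

## 3. Location of the Solution by Local Problems

The following inequality is the basis of the method. It says that influences coming from the left and from the right can neither cancel on a sufficiently long block nor cross it unnoticed.

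**Theorem 3.1.** Let $M$ be admissible. Suppose that its indices are divided into three consecutive sets $L,H,R$, with $|L|,|R|\le b$ and $2b\le|H|\le4b$. Then, for all $v_L,v_R$, each of the vectors

$$
M_{HL}v_L,\qquad M_{HR}v_R,\qquad M_{RL}v_L,\qquad M_{LR}v_R
$$

has norm at most

$$
(2b\kappa)^{O(b^2)}\,\|M_{HL}v_L+M_{HR}v_R\|.
$$

**Proof.** Changes of sign do not affect the statement, so we assume that $M$ is totally nonnegative. Its entries lie in $[0,\kappa]$, and its principal minors are at least $1$. Put $h=|H|$, and let $N$ consist of the rows of $M$ indexed by $H$.

Factor $N=EU$ as after Theorem 2.1. Apply the same factorization to $U$, with the order of the rows and columns reversed. This gives $U=E'V$, where $E'$ is unit upper triangular and $E',V$ are totally nonnegative. The first $h-|R|$ rows of $V$ vanish on $R$. The last $h-|L|$ rows of $U$ vanish on $L$, and so do those of $V=(E')^{-1}U$. Since $|L|+|R|\le h$, every row of $V$ vanishes on $L$ or on $R$.

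Put $C=EE'$, so that $N=CV$. The matrix $C$ is nonnegative, its diagonal entries are at least $1$, and $\det C=1$. Hence the entries of $V$ are at most $\kappa$. The square submatrix $V_{HH}$ is totally nonnegative and has determinant $\det M_{HH}\ge1$. Its diagonal entries therefore have product at least $1$, and each is at least $\kappa^{1-h}$. From $C_{ij}V_{jj}\le M_{ij}$, we get

$$
C_{ij}\le\kappa^h,\qquad \|C\|\le h\kappa^h,\qquad \|C^{-1}\|\le\|C\|^{h-1}.
\tag{1}
$$

The vectors $V_{HL}v_L$ and $V_{HR}v_R$ have disjoint supports, and their sum is $C^{-1}(M_{HL}v_L+M_{HR}v_R)$. Consequently,

$$
\|M_{HL}v_L\|,\ \|M_{HR}v_R\|\le(h\kappa^h)^h\,\|M_{HL}v_L+M_{HR}v_R\|.
$$

Now let $r\in R$, and factor the rows of $M$ indexed by $H\cup\{r\}$ as $EU$. The argument leading to (1) applies to this $E$, with $h+1$ in place of $h$. The last row of $U$ vanishes on $L$, and the last diagonal entry of $E^{-1}$ is $1$. Hence

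$$
|M_{rL}v_L|\le\|E^{-1}\|\,\|M_{HL}v_L\|\le\big((h+1)\kappa^{h+1}\big)^h\,\|M_{HL}v_L\|.
$$

This bounds $M_{RL}v_L$. The bound for $M_{LR}v_R$ follows by reversing the order of the indices. ∎

For the rest of this section, (P) has dimension at most $n$, has bandwidth $b$, and is in the following *normal form*.

- Each index is *free* or *open*. If $i$ is free, then $h_i=0$, so that $\pi_i(t)=t$. If $i$ is open, then $0$ is a corner and $\pi_i(0)=0$.
- The indices are divided into consecutive *blocks* $B_1,\dots,B_N$, each containing between $2b$ and $4b$ open indices.

We put $B_0=B_{N+1}=\varnothing$ and

$$
\Delta=\max\{|z_i^*|\mid i\text{ open}\}.
$$

For an open index, both $|x_i^*|$ and $|s_i^*|$ are at most $|z_i^*|$.

Let $B$ be a nonempty block. Denote its open indices by $H$ and its free indices by $F$. Denote by $L$ and $R$ the $b$ indices preceding and following it; these sets are empty at the ends of the line. Let $\xi^B$ be a vector on $L\cup B\cup R$ which minimizes $\|(Q\xi+q)_H\|$ subject to

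$$
\xi_H=0,\qquad (Q\xi+q)_F=0.
$$

This is a linear least-squares problem, and any solution will do. Put $e^B=(Q\xi^B+q)_B$. We regard $\xi^B$ as a guess of $x^*$ under the hypothesis $z_H^*=0$.

For $0\le i<j\le N+1$, the *window* $(i,j)$ is the set $W=B_i\cup\dots\cup B_j$. Its *end blocks* are $B=B_i$ and $B'=B_j$, and we use primes for the sets associated with $B'$. All terms relating to an empty end block are omitted below. The window is *elementary* if $j=i+1$.

A *trial vector* is a vector $z$ on $W$ which vanishes on $H\cup H'$. Given such a vector, put $y=\pi(z)$ on $W$, and extend $y$ by $\xi^B$ on $L$ and by $\xi^{B'}$ on $R'$. Define

$$
r=(Qy+q)_W+z-y_W,\qquad
\lambda=Q_{LB}(y-\xi^B)_B,\qquad
\lambda'=Q_{R'B'}(y-\xi^{B'})_{B'}.
$$

The *defect* of $z$ is

$$
\|r\|_1+\|\lambda\|_1+\|\lambda'\|_1+\|e^B\|_1+\|e^{B'}\|_1.
$$

The *inner residual* of $z$ is the restriction of $r$ to $W\setminus(H\cup H')$. As a function of $z$, it is the map $\Phi$ of a problem of type (P) whose matrix is a principal submatrix of $Q$. We call this the *local problem* of the window.

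The *basic* trial vector vanishes on all open indices and makes $r$ vanish on all free indices. It is found by solving one band system. For an elementary window, its inner residual is zero.

**Theorem 3.2.** For a sufficiently large absolute constant $c_0$, the number $\Lambda=(2n\kappa)^{c_0b^2}\ge4$ has the following properties.

(a) Suppose that $|z_i^*|\le\delta$ for all open indices in the end blocks of a window. Then every trial vector whose inner residual has norm at most $\eta$ has defect at most $\Lambda(\delta+\eta)$.

(b) In every window, the inner residual of the basic trial vector has $\ell_1$-norm at most $\Lambda\Delta$.

(c) Let $0=i_0<i_1<\dots<i_m=N+1$. Suppose that each window $(i_{t-1},i_t)$ is given a trial vector of defect at most $\theta$. For an open index $i$, let $\tilde z_i$ be the value of the trial vector of a window containing $i$. Then $|\tilde z_i-z_i^*|\le\Lambda\theta$.

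**Proof.** We write $\lesssim$ for an inequality up to a factor $(2n\kappa)^{O(b^2)}$.

(a) Consider the left end block $B$. Take the principal submatrix of $Q$ on $L\cup B\cup R$, and let $M$ be its Schur complement on $L\cup H\cup R$. By Lemma 2.1, $M$ is admissible.

In the problem defining $\xi^B$, one feasible choice is to take the values of $x^*$ on $L\cup R$. This choice has residual $-s_H^*-M_{HH}x_H^*$, so $\|e^B\|\lesssim\delta$.

Put $v=x^*-\xi^B$ on $L\cup B\cup R$. Then $(Qv)_F=0$, $v_H=x_H^*$, and

$$
M_{HL}v_L+M_{HR}v_R=-s_H^*-e_H^B-M_{HH}x_H^*.
$$

Theorem 3.1 gives

$$
\|M_{HL}v_L\|+\|M_{RL}v_L\|+\|M_{LR}v_R\|\lesssim\delta.
\tag{2}
$$

Let $u$ be the vector which equals $v$ on $L\cup H$, vanishes outside $L\cup B$, and satisfies $(Qu)_F=0$. On $W$, the vector $Qu$ is supported in $H\cup R$, where it equals

$$
M_{HL}v_L+M_{HH}v_H
\quad\text{and}\quad
M_{RL}v_L+M_{RH}v_H,
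$$

respectively. Hence $\|(Qu)_W\|\lesssim\delta$. Moreover, $v-u$ vanishes on $L\cup H$, and $Q_{LR}=0$. Therefore

$$
Q_{LB}(v-u)_B=M_{LR}v_R.
\tag{3}
$$

Define $u'$ in the symmetric way at the right end block, and put $\hat y=x^*-u-u'$. This vector vanishes on $H\cup H'$, takes the prescribed values on $L$ and $R'$, and equals $x^*$ strictly between the end blocks. It therefore corresponds to the trial vector $\hat z$ which equals $\hat y$ on the end blocks and $z^*$ between them.

The residual of $\hat z$ is $-(Qu+Qu')_W$, minus $s^*$ on $H\cup H'$. Its vector $\lambda$ is given by (3), and $\lambda'$ is given by the symmetric formula. By (2), its defect is $\lesssim\delta$.

If the inner residual of $z$ has norm at most $\eta$, then Lemma 2.2, applied to the local problem, gives $\|z-\hat z\|\lesssim\delta+\eta$. Each of $r,\lambda,\lambda'$ is Lipschitz in $z$ with constant at most $\kappa+1$. This proves (a).

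(b) Construct $\hat z$ with $\delta=\Delta$. Its open coordinates are at most $\Delta$ in absolute value. Setting them to zero leaves a residual of norm $\lesssim\Delta$. Correcting the free coordinates so that their residuals vanish multiplies this norm by at most $\kappa+1$. The result is the basic trial vector.

(c) Let $W$ range over the given windows and $B$ over their nonempty end blocks. Each such block is the left end of one window and the right end of another. Extend restricted vectors by zero, and put

$$
\tilde z=\sum_W z^W-\sum_B(\xi^B)_B.
$$

This agrees with the stated values on the open indices. On the blocks $B$, all the open coordinates are zero, and $\pi$ is the identity on the free coordinates. Thus

$$
\pi(\tilde z)=\sum_W(y^W)_W-\sum_B(\xi^B)_B.
$$

For a window with end blocks $B,B'$, we have

$$
Q(y_W)+q_W+z-y_W
=r-Q_{BL}\xi_L^B-Q_{B'R'}\xi_{R'}^{B'}+Q_{LB}y_B+Q_{R'B'}y_{B'}.
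$$

For a block, with $\xi=\xi^B$, we have

$$
Q(\xi_B)+q_B=e^B-Q_{BL}\xi_L-Q_{BR}\xi_R+Q_{LB}\xi_B+Q_{RB}\xi_B.
$$

Sum the first identity over the windows, and subtract the sum of the second over the blocks. The terms containing boundary values cancel, and we obtain

$$
\Phi(\tilde z)=\sum_W\big(r^W+\lambda^W+\lambda'^W\big)-\sum_Be^B.
$$

Hence $\|\Phi(\tilde z)\|\le(N+1)\theta$, and Lemma 2.2 completes the proof. ∎

Let $\rho$ be the largest defect of the basic trial vector of an elementary window. Parts (a) and (c) give

$$
\Delta/\Lambda\le\rho\le\Lambda\Delta.
\tag{4}
$$

The order of magnitude of $\Delta$ can thus be read from local data.

## 4. Algorithm

Let the given matrix have bandwidth $k\ge1$, and put $b=2k$. We append $2b$ uncoupled variables with $Q_{ii}=1$, $q_i=0$, and $h_i$ the indicator function of $[0,\infty)$. They have $z_i^*=0$ and will remain open, so there are always enough open indices to form a block. They are counted in $n$ from now on.

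Suppose that we know an interval containing $z_i^*$. To *locate* $i$ in this interval, we erase the corners of $\pi_i$ outside it and prolong the extreme remaining pieces linearly. The point $z^*$ is still the zero of $\Phi$. There are then three cases.

- If $\pi_i$ is constant, we substitute the known value of $x_i$ and delete the index.
- If $\pi_i$ is a translation, then $h_i$ is affine. We move its linear term into $q$, and $i$ becomes free.
- Otherwise, we choose a remaining corner $\zeta$. We translate $x_i$ by $\pi_i(\zeta)$ and move the linear term $(\zeta-\pi_i(\zeta))x_i$ from $h_i$ into $q$. The index stays open, and $z_i^*$ is replaced by $z_i^*-\zeta$.

These operations do not change $z_j^*$ for $j\ne i$.

A free index is *remote* if no open index lies within distance $k$ of it in the original numbering. Remote indices are removed by Gaussian elimination. By Lemma 2.1, the matrix remains admissible.

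At most $2k$ free indices then remain between two consecutive open indices, or at either end of the line. A remote index is coupled, in the original matrix, only to indices in the same gap. Hence elimination creates new entries only within a gap. The current matrix therefore has bandwidth $b$ in the current numbering, and every block has $O(b^2)$ indices.

### Description

**Step 1. Initialization.** Locate every index in $\mathbb R$, remove the remote indices, and form the blocks.

**Step 2. Stopping test.** Compute $\rho$. If $\rho=0$, set the open variables to zero, solve for the free variables, undo the eliminations and translations, and stop. Otherwise, put

$$
\theta=\rho/\Lambda^3,\qquad \eta=\theta/(2\Lambda).
$$

**Step 3. Local problems.** Let $J$ be the least integer with $2^J\ge N$, and draw $\omega$ uniformly from $\{0,\dots,2^J-1\}$. For $0\le j\le J$, the windows of *level* $j$ are those between consecutive elements of

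$$
\{0,N+1\}\cup\{i\mid 1\le i\le N,\ i\equiv\omega\pmod{2^j}\}.
$$

The only window of level $J+1$ is $(0,N+1)$.

Give the windows of level $0$ their basic trial vectors. Say that a window *fails* if its trial vector has defect greater than $\theta$. For $j=0,\dots,J$ in turn, examine each window of level $j+1$ which contains a failing window of level $j$. To examine a window, use Corollary 2.1 to find a trial vector whose inner residual has norm at most $\eta$.

**Step 4. Location.** Take the examined windows which are not contained in an examined window of higher level. Complete them with elementary windows to a chain as in Theorem 3.2(c), and let $\tilde z$ be the resulting values. Locate each open index $i$ with $|\tilde z_i|>\Lambda\theta$ in the interval

$$
[\tilde z_i-\Lambda\theta,\ \tilde z_i+\Lambda\theta].
$$

Remove the remote indices, restore the sizes of the blocks, and return to Step 2.

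### Convergence

Call an open index *large* in an iteration if $|z_i^*|>\eta$ at the start of that iteration. This notion is used only in the analysis. It does not depend on the value of $\omega$ drawn in that iteration.

**Theorem 4.1.** The algorithm stops after at most $2pn$ iterations and returns the solution of (P). If $a_t$ is the number of large indices in iteration $t$, then

$$
a_t\ge1,\qquad \sum_ta_t\le22pn.
$$

**Proof.** By Theorem 3.2(a), a window can fail only if one of its end blocks contains a large index. In particular, $(0,N+1)$ does not fail. Every failing window is contained in an examined window of the next level. Hence no window of the chain in Step 4 fails, and Theorem 3.2(c) shows that all the locations are valid. By (4), the stopping test is valid too.

From (4), we also have

$$
\Delta/\Lambda^4\le\theta\le\Delta/\Lambda^2.
\tag{5}
$$

After Step 4, every open index satisfies $|z_i^*|\le2\Lambda\theta$. Indeed, either $|\tilde z_i|\le\Lambda\theta$, or the new corner and the old value of $z_i^*$ both lie in an interval of length $2\Lambda\theta$. Since $\Lambda\ge4$, the new value of $\Delta$ is at most

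$$
2\Delta/\Lambda\le\Delta/\Lambda^{1/2}.
\tag{6}
$$

An index attaining the old value of $\Delta$ is large and must have been located. Every location in Step 4 erases the corner at the origin. There are at most $2pn$ corners, which bounds the number of iterations.

By (5), a large index satisfies

$$
|z_i^*|>\Delta/(2\Lambda^5)\ge\Delta/\Lambda^{11/2}.
$$

The value $z_i^*$ does not change until $i$ is located. By (6), an index can therefore be large in at most $11$ iterations while it keeps the same corner at the origin. Summing over the corners completes the proof. ∎

### Implementation

We keep the current indices in a linked list and the blocks in a balanced tree with subtree sizes. We keep the elementary windows in a second balanced tree, ordered by defect.

When a block has fewer than $2b$ open indices, we merge it with a neighbor. If the result has more than $4b$ open indices, we split it evenly.

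Locating one index changes $Q$ and $q$ only within $O(k)$ positions of it, and makes $O(k)$ indices remote. Thus only $O(1)$ blocks, vectors $\xi^B$, and elementary defects have to be recomputed. One location costs $\operatorname{poly}(k,p)\log n$ operations. The number $\rho$ and each failing elementary window are obtained in $O(\log n)$ operations. In Step 4, only the examined windows are scanned, since $\tilde z_i=0$ for all other open indices.

To examine a window, we first translate its free variables by the basic trial vector. The local problem then satisfies the hypothesis of Corollary 2.1. By Theorem 3.2(b), its linear term has $\ell_1$-norm at most $\Lambda\Delta$. By (5), relative accuracy $1/(2\Lambda^6)$ suffices. Since $\log\Lambda=O(k^2\log(2n\kappa))$, a window of $m$ blocks is examined in an expected number

$$
m\operatorname{poly}(k,p,\log n,\log\kappa)
\tag{7}
$$

of operations. We can now state the main result.

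**Theorem 4.2.** Let $Q$ be symmetric of bandwidth $k$, with eigenvalues in a given interval $[1,\kappa]$. Suppose that $SQS$ is totally nonnegative for some diagonal sign matrix $S$. Let the closed, proper, convex functions $h_i$ be piecewise linear with at most $p$ pieces each. Then the exact solution of (P) can be computed in an expected number

$$
n\operatorname{poly}(k,p,\log n,\log\kappa)
$$

of operations. The bound does not depend on $q$ or on the slopes and breakpoints of the $h_i$.

**Proof.** Condition on the state at the start of iteration $t$. At most $a_t$ blocks contain a large index. For $0\le j\le J$, a given nonempty block is an end block at level $j$ with probability $2^{-j}$, and it is then an end block of two windows. The expected number of failing windows of level $j$ is therefore at most $2a_t2^{-j}$.

Each such window causes the examination of a window of at most $2^{j+1}+1$ blocks. Summing over $j$, the expected total number of blocks in the examined windows is $O(a_t\log n)$. By (7), the expected cost of the iteration is

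$$
a_t\operatorname{poly}(k,p,\log n,\log\kappa).
$$

Theorem 4.1 bounds $\sum_ta_t$ on every run. Initialization and the final substitutions cost $n\operatorname{poly}(k,p)\log n$ operations. ∎

## 5. Projection onto Polyhedra Defined by Differences

Let $t_1<\dots<t_n$, and let $D$ be the matrix of divided differences of order $k<n$ at these points. Given positive weights $w_i$ and a point $c\in\mathbb R^n$, consider

$$
(\mathrm P')\qquad \min_{y\in\mathbb R^n}\ \tfrac12\sum_iw_i(y_i-c_i)^2+\sum_jg_j((Dy)_j),
$$

where each $g_j$ is closed, proper, convex, and piecewise linear with at most $p$ pieces.

If the $g_j$ are indicator functions of intervals, then $(\mathrm P')$ is the projection onto the polyhedron $\{y\mid l\le Dy\le u\}$. Convex regression is the case $k=2$, $l=0$, $u=+\infty$. If the $g_j$ are nonnegative multiples of $|\cdot|$, then $(\mathrm P')$ is trend filtering. Put

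$$
\sigma=\max\left\{\frac{t_n-t_1}{\min_i(t_{i+1}-t_i)},\ \frac{\max_iw_i}{\min_iw_i}\right\}.
$$

**Corollary 5.1.** Problem $(\mathrm P')$ can be solved exactly in an expected number $n\operatorname{poly}(k,p,\log n,\log\sigma)$ of operations. For equally spaced points, equal weights, and fixed $k$ and $p$, this is $n(\log n)^{O(1)}$, for every $c\in\mathbb R^n$.

**Proof.** Put $G=\operatorname{diag}(1/w_i)$. The optimality conditions show that the solution is $y=c-GD^Tx$, where $x$ solves (P) with

$$
Q=DGD^T,\qquad q=-Dc,\qquad h_j=g_j^*.
$$

Here $g_j^*$ is the convex conjugate, which has at most $p+1$ pieces. The matrix $Q$ has bandwidth $k$.

The matrix $D$ is a product of $k$ factors, each a positive diagonal matrix times a first-difference matrix. After alternating changes of sign in its rows and columns, each factor becomes, up to an overall sign, a nonnegative bidiagonal matrix. Such matrices are totally nonnegative. By the Cauchy–Binet formula, $Q$ is totally nonnegative after alternating changes of sign.

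Scale the points so that their least spacing is $1$. The diagonal factors then have entries in $[1/\sigma,1]$, and the singular values of the first-difference matrices lie in $[2/n,2]$. After multiplication of the objective by a known constant, $Q$ is admissible with $\kappa=\sigma(n\sigma)^{2k}$. Theorem 4.2 now applies. ∎

## 6. Concluding Remarks

The proof of Corollary 5.1 also applies, with unit weights, when $D$ is replaced by $\prod_{j=1}^k(I-\gamma_jZ)$, where $Z$ is the shift matrix and $0\le\gamma_j\le1$. In that case, one can take $\kappa=(2n)^{2k}$. This covers sparse nonnegative deconvolution for autoregressive models with real roots in $[0,1]$ (Ref. 24).

Total nonnegativity is needed only for Theorem 3.1, which is false for general band matrices. For example, when two uncoupled chains are interleaved, open indices belonging to one chain say nothing about the other. We have not obtained a nearly linear bound for arbitrary band matrices, nor have we removed the dependence on $\log\kappa$.

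The bounds count operations on real numbers rather than on bits. We have not optimized the polynomial factor, and we make no claim about practical speed.

## References

1. Michelot, C., *A Finite Algorithm for Finding the Projection of a Point onto the Canonical Simplex of* $\mathbb R^n$, Journal of Optimization Theory and Applications, Vol. 50, pp. 195–200, 1986.
2. Brucker, P., *An* $O(n)$ *Algorithm for Quadratic Knapsack Problems*, Operations Research Letters, Vol. 3, pp. 163–166, 1984.
3. Condat, L., *Fast Projection onto the Simplex and the* $\ell_1$ *Ball*, Mathematical Programming, Vol. 158, pp. 575–585, 2016.
4. Best, M. J., and Chakravarti, N., *Active Set Algorithms for Isotonic Regression; A Unifying Framework*, Mathematical Programming, Vol. 47, pp. 425–439, 1990.
5. Johnson, N. A., *A Dynamic Programming Algorithm for the Fused Lasso and* $L_0$*-Segmentation*, Journal of Computational and Graphical Statistics, Vol. 22, pp. 246–260, 2013.
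6. Kolmogorov, V., Pock, T., and Rolinek, M., *Total Variation on a Tree*, SIAM Journal on Imaging Sciences, Vol. 9, pp. 605–636, 2016.
7. Hildreth, C., *Point Estimates of Ordinates of Concave Functions*, Journal of the American Statistical Association, Vol. 49, pp. 598–619, 1954.
8. Fraser, D. A. S., and Massam, H., *A Mixed Primal-Dual Bases Algorithm for Regression under Inequality Constraints: Application to Concave Regression*, Scandinavian Journal of Statistics, Vol. 16, pp. 65–74, 1989.
9. Groeneboom, P., Jongbloed, G., and Wellner, J. A., *The Support Reduction Algorithm for Computing Non-Parametric Function Estimates in Mixture Models*, Scandinavian Journal of Statistics, Vol. 35, pp. 385–399, 2008.
10. Kim, S. J., Koh, K., Boyd, S., and Gorinevsky, D., $\ell_1$ *Trend Filtering*, SIAM Review, Vol. 51, pp. 339–360, 2009.
11. Ramdas, A., and Tibshirani, R. J., *Fast and Flexible ADMM Algorithms for Trend Filtering*, Journal of Computational and Graphical Statistics, Vol. 25, pp. 839–858, 2016.
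12. Dong, S., Lee, Y. T., and Ye, G., *A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth: A Multiscale Representation of Robust Central Path*, Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021; arXiv:2011.05365.
13. Gu, Y., Song, Z., and Zhang, L., *Faster Algorithms for Structured Linear and Kernel Support Vector Machines*, arXiv:2307.07735.
14. Tardos, É., *A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs*, Operations Research, Vol. 34, pp. 250–256, 1986.
15. Granot, F., and Skorin-Kapov, J., *Towards a Strongly Polynomial Algorithm for Strictly Convex Quadratic Programs: An Extension of Tardos' Algorithm*, Mathematical Programming, Vol. 46, pp. 225–236, 1990.
16. Cui, B., Li, H., and Miao, X., *Extending Tardos's Theorem to Separable Convex Quadratic Programming*, arXiv:2610.07465, 2026.
17. Orlin, J. B., *A Faster Strongly Polynomial Minimum Cost Flow Algorithm*, Operations Research, Vol. 41, pp. 338–350, 1993.
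18. Végh, L. A., *A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives*, SIAM Journal on Computing, Vol. 45, pp. 1729–1761, 2016.
19. Schoenberg, I. J., and Whitney, A., *On Pólya Frequency Functions, III*, Transactions of the American Mathematical Society, Vol. 74, pp. 246–259, 1953.
20. Arora, S., *Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems*, Journal of the ACM, Vol. 45, pp. 753–782, 1998.
21. Cryer, C. W., *Some Properties of Totally Positive Matrices*, Linear Algebra and Its Applications, Vol. 15, pp. 1–25, 1976.
22. Ben-Tal, A., and Nemirovski, A., *On Polyhedral Approximations of the Second-Order Cone*, Mathematics of Operations Research, Vol. 26, pp. 193–205, 2001.
23. Yarotsky, D., *Error Bounds for Approximations with Deep ReLU Networks*, Neural Networks, Vol. 94, pp. 103–114, 2017.
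24. Friedrich, J., Zhou, P., and Paninski, L., *Fast Online Deconvolution of Calcium Imaging Data*, PLoS Computational Biology, Vol. 13, Article e1005423, 2017.
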